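# Exactly Convergent Off-Policy Actor-Critic with Function Approximation and Its Minimax Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We present an off-policy actor-critic algorithm (ECO-PAC) whose policy gradient converges to zero almost surely, whatever features the critics use. This removes the bias term from the convergence theorem for COF-PAC (Zhang et al., 2020) while keeping its two critics and its linear cost per step. With replay, ECO-PAC finds an $\epsilon$-stationary policy from $\tilde O(\epsilon^{-2}(1+\zeta/\epsilon)^\kappa)$ transitions of one trajectory. Here $\zeta$ is formed from products of the two critics' approximation errors, and $\kappa$ is an explicit function of the discount factor and the policy mismatch. We prove that no algorithm improves this dependence on $\epsilon$ and $\zeta$ by more than logarithmic factors.

## 1 Introduction

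Actor-critic algorithms (Sutton et al., 2000; Konda, 2002) improve a policy along a gradient estimated by a learned critic. Off-policy versions (Degris et al., 2012) do so with data from a different policy. The correct gradient then involves a state weighting called the *emphasis* (Sutton et al., 2016; Imani et al., 2018). Zhang et al. (2020) learn the emphasis and the action values with two linear critics. Their main result (Theorem 3) is that the resulting algorithm, COF-PAC, satisfies

$$\liminf_{t}\big(\|\nabla J(\theta_t)\|-\|b(\theta_t)\|\big)\le 0\quad\text{almost surely},\tag{1}$$

where $J$ is the objective and $b$ is the bias caused by the critics.

This guarantee concerns only a subsequence, and it can be empty. For example, if the action-value features ignore the action, then $b=\nabla J$. Later off-policy analyses give finite-sample rates (Chen et al., 2022; Chen and Maguluri, 2022) or shrink the bias to products of approximation errors (Xu et al., 2021). They still leave an error floor that more data cannot reduce. The floor has been removed in the on-policy setting (Wang et al., 2024). To our knowledge, the cost of removing it off-policy has not been determined.

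We determine this cost through the Exactly Convergent Off-Policy Actor-Critic (ECO-PAC), which changes the actor update of COF-PAC. Under a subset of the assumptions behind (1), we prove that $\lim_k\nabla J(\theta_k)=0$ almost surely (Theorem 1). We then show (Theorems 3 and 4) that the minimax number of transitions needed to reach $\|\nabla J\|\le\epsilon$ is

$$\tilde\Theta\Big(\frac1{\epsilon^2}\Big(1+\frac\zeta\epsilon\Big)^{\kappa}\Big),\qquad \kappa\doteq\max\Big\{0,\frac{\log(\gamma^2\chi)}{\log(1/\gamma)}\Big\}.\tag{2}$$

Here $\gamma$ is the discount factor, $\chi$ bounds the second moment of the one-step importance ratio, and $\zeta$ measures the joint misspecification of the critics. The parametric rate $\epsilon^{-2}$ is thus attainable down to $\epsilon\approx\zeta$. Every smaller accuracy is also attainable, at an unavoidable extra factor $(\zeta/\epsilon)^\kappa$.

## 2 Background

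We work in a finite Markov decision process with states $\mathcal S$, actions $\mathcal A$, kernel $p$, reward $r(s,a,s')$ and discount $\gamma\in(0,1)$. The data are one trajectory $S_0,A_0,R_1,S_1,\dots$ of a known behavior policy $\mu$. Its stationary distribution is $d_\mu$, and $D\doteq\mathrm{diag}(d_\mu)$. We write $\mathbb E_s$ and $\mathbb E_\mu$ for expectations over this trajectory when $S_0=s$ and $S_0\sim d_\mu$, respectively.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|f\|_1\doteq\sum_sd_\mu(s)|f(s)|$. The symbol $\partial$ denotes the derivative in $\theta$ along an arbitrary unit vector. Appendix A contains all proofs.

**Control:** The target policy $\pi_\theta$, $\theta\in\mathbb R^K$, has state transition matrix $P_\theta$ and value functions $v_\theta,q_\theta$. Put $\rho_\theta(s,a)\doteq\pi_\theta(a|s)/\mu(a|s)$ and $\rho_t\doteq\rho_\theta(S_t,A_t)$. For an interest function $i\ge0$, the excursion objective and the emphasis are

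$$J(\theta)\doteq\sum_sd_\mu(s)i(s)v_\theta(s),\qquad m_\theta\doteq D^{-1}(I-\gamma P_\theta^\top)^{-1}Di.$$

**Policy Evaluation:** The critics approximate $m_\theta$ by $Xw$ and $q_\theta$ by $\tilde Xu$. The rows of $X$ and $\tilde X$ are features $x(s)\in\mathbb R^{K_1}$ and $\tilde x(s,a)\in\mathbb R^{K_2}$, whose values at time $t$ are $x_t$ and $\tilde x_t$. We normalize so that $|r|,i,\|x\|,\|\tilde x\|\le1$. Define

$$\Lambda\doteq\mathbb E_\mu[x_1x_1^\top],\quad A(\theta)\doteq\mathbb E_\mu[x_1(x_1-\gamma\rho_0x_0)^\top],\quad h\doteq\mathbb E_\mu[i(S_1)x_1],$$

$$\tilde\Lambda\doteq\mathbb E_\mu[\tilde x_0\tilde x_0^\top],\quad \tilde A(\theta)\doteq\mathbb E_\mu[\tilde x_0(\tilde x_0-\gamma\rho_1\tilde x_1)^\top],\quad \tilde h\doteq\mathbb E_\mu[R_1\tilde x_0].$$

For a ridge weight $\eta$, let $w_\theta$ be the lower block of the solution $d$ of

$$G(\theta)d=\begin{bmatrix}h\\0\end{bmatrix},\qquad G(\theta)\doteq\begin{bmatrix}\Lambda&A(\theta)\\-A(\theta)^\top&\eta I\end{bmatrix}.\tag{3}$$

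Define $\tilde G(\theta)$ and $u_\theta$ in the same way from the quantities with tildes. The weights $w_\theta$ and $u_\theta$ are the ones tracked by GEM and GQ2, the two critics of COF-PAC.

### 2.1 Assumptions

**Assumption 1.** The behavior chain is irreducible and aperiodic, and $\mu(a|s)>0$ everywhere.

We fix an integer $\tau\ge1$ such that, from any start, the law of $S_t$ is within $2^{-\lfloor t/\tau\rfloor}$ of $d_\mu$ in total variation.

**Assumption 2.** The ratio $\rho_\theta$ is twice differentiable in $\theta$. There are constants $B\ge\chi>1$ such that, for all $\theta,s,a$,

$$\rho_\theta,\ \|\nabla\rho_\theta\|,\ \|\nabla^2\rho_\theta\|\le B,\qquad \sum_a\mu(a|s)\rho_\theta(s,a)^2\le\chi .$$

**Assumption 3.** We have $\eta\in[0,1]$, and $\Lambda,\tilde\Lambda,G(\theta),\tilde G(\theta)$ have inverses of norm at most $B$ for all $\theta$.

**Remark 1.** Assumptions 1 and 2 follow from Assumptions 1 and 3 of Zhang et al. (2020), because their $\psi_\theta$ equals $\nabla\rho_\theta$ and $\chi=B$ is always admissible. Among the upper bounds, only Theorem 3 needs our Assumption 3. For $\eta\in(0,1]$ it holds with some $B$ whenever the features are linearly independent, since $d^\top G(\theta)d\ge\min\{\lambda_{\min}(\Lambda),\eta\}\|d\|^2$. We never require $\pi_\theta$ to be close to $\mu$.

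The letters $C$ and $c$ denote positive constants that depend only on $\gamma,\chi,B$ and may change between occurrences. The notation $\tilde O$ hides such constants and powers of logarithms.

We measure misspecification by

$$e_m\doteq\eta+\sup_\theta\inf_w\|m_\theta-Xw\|_1,\qquad e_m'\doteq\sup_{\theta,\partial}\inf_w\|\partial m_\theta-Xw\|_1,$$

$$e_q\doteq\eta+\sup_\theta\inf_u\|q_\theta-\tilde Xu\|_\infty,\qquad e_q'\doteq\sup_{\theta,\partial}\inf_u\|\partial q_\theta-\tilde Xu\|_\infty,$$

$$\zeta\doteq e_me_q+e_m'e_q+e_me_q'.$$

If $\eta=0$, then $\zeta=0$ as soon as one of the two families $\{m_\theta\}$, $\{q_\theta\}$ lies in its feature space. The next lemma shows that $\zeta\le C$ in every case.

**Lemma 1.** Let $W_j\doteq\gamma^j\rho_0\cdots\rho_j$. Under Assumptions 1 and 2, for $k\in\{0,1,2\}$,

$$\mathbb E_s\|\nabla^kW_j\|\le B^k(j+1)^k\gamma^j,\qquad \mathbb E_s\|\nabla^kW_j\|^2\le B^{2k}(j+1)^{2k}\gamma^{2j}\chi^{j+1}.$$

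Moreover, each of $|J|$, $\|\nabla J\|$, $\|\nabla^2J\|$, $\|q_\theta\|_\infty$, $\|\partial q_\theta\|_\infty$, $\|m_\theta\|_1$ and $\|\partial m_\theta\|_1$ is at most $L\doteq B^2\sum_{j\ge0}(j+1)^2\gamma^j$.

**Lemma 2.** Under Assumptions 1–3,

$$\|Xw_\theta-m_\theta\|_1\le Ce_m,\qquad\|\partial(Xw_\theta-m_\theta)\|_1\le C(e_m+e_m').$$

The same bounds hold for $\tilde Xu_\theta-q_\theta$ in $\|\cdot\|_\infty$, with $e_q,e_q'$ in place of $e_m,e_m'$.

## 3 Multi-Step Doubly Robust Gradients

**Motivation:** COF-PAC multiplies the outputs of its critics, so an error in either one enters the actor undamped. Importance sampling (Precup et al., 2000) needs no critic, but its variance can be infinite when $\gamma^2\chi>1$. We therefore use importance sampling for $n$ steps and the critics for the remainder. Discounting then damps the critics' errors, and better critics allow a smaller $n$.

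**Algorithm Design:** A *window* is a stretch $(S_0,A_0,\dots,S_{n+1},A_{n+1})$ of the trajectory, indexed from its own start. Given critics $\hat m,\hat q$, write $\hat q_j\doteq\hat q(S_j,A_j)$ and define

$$F_n(\theta;\hat m,\hat q)\doteq i(S_0)\Big(\sum_{j<n}W_jR_{j+1}+W_n\hat q_n\Big)+\hat m(S_0)\big(W_nR_{n+1}+W_{n+1}\hat q_{n+1}-W_n\hat q_n\big).$$

This is the DR-SOPE value estimator of Yuan et al. (2021), adapted to the emphasis. Our actors follow its gradient.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\hat m,\hat q$ depend differentiably on $\theta$. Put $\Delta_m\doteq\hat m-m_\theta$ and $\Delta_q\doteq\hat q-q_\theta$. Then

$$\mathbb E_\mu F_n-J=\mathbb E_\mu\Big[\Delta_m(S_0)\big(W_{n+1}\Delta_q(S_{n+1},A_{n+1})-W_n\Delta_q(S_n,A_n)\big)\Big],\tag{4}$$

and

$$|\partial(\mathbb E_\mu F_n-J)|\le C(n+1)\gamma^n\big(\|\Delta_m\|_1\|\Delta_q\|_\infty+\|\partial\Delta_m\|_1\|\Delta_q\|_\infty+\|\Delta_m\|_1\|\partial\Delta_q\|_\infty\big).\tag{5}$$

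For $n=0$, (4) is a form of the doubly robust identity of Tang et al. (2020).

Longer windows increase the noise. Since $\max\{1,\gamma^2\chi\}=\gamma^{-\kappa}$, Lemma 1 gives, for $k\in\{0,1\}$,

$$\sum_{j\le n+1}\mathbb E_s\|\nabla^kW_j\|\le C,\qquad\sum_{j\le n+1}\big(\mathbb E_s\|\nabla^kW_j\|^2\big)^{1/2}\le C\sigma_n,\qquad\sigma_n\doteq(n+1)^2\gamma^{-\kappa n/2}.\tag{6}$$

The rate (2) comes from balancing (5) against (6).

## 4 Exactly Convergent Off-Policy Actor-Critic

We begin with the online algorithm. It uses an arbitrary clipping level $H>0$, and we enlarge $B$ so that $H\le B$.

> **Algorithm 1: ECO-PAC**
>
> Update GEM and GQ2 on every transition, as in COF-PAC. In round $k=0,1,\dots$:
>
> 1. Copy the current critics and clip their outputs to $[-H,H]$, obtaining $\hat m^{(k)},\hat q^{(k)}$.
> 2. Let $\ell_k$ transitions pass.
> 3. On the next window, compute $g_k\doteq\nabla F_{n_k}(\theta_k;\hat m^{(k)},\hat q^{(k)})$ with the copies held fixed.
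> 4. Set $\theta_{k+1}\doteq\theta_k+\beta_kg_k$.

The window need not be stored, because

$$W_j=\gamma\rho_jW_{j-1},\qquad\nabla W_j=\gamma(\rho_j\nabla W_{j-1}+W_{j-1}\nabla\rho_j).$$

Memory and work per transition are therefore $O(K+K_1+K_2)$, apart from evaluating the policy and the features.

**Condition 1.** The sequences $\beta_k>0$, $n_k$ and $\ell_k$ are deterministic and satisfy

$$\sum_k\beta_k=\infty,\qquad\sum_k\beta_k^2\sigma_{n_k}^2<\infty,\qquad\sum_k\beta_k\big((n_k+1)^2\gamma^{2n_k}+4^{-\ell_k/\tau}\big)<\infty.$$

One schedule works for every problem:

$$\beta_k=\frac1{k+1},\qquad n_k=\ell_k=\big\lceil\sqrt{\log(k+2)}\big\rceil.$$

Indeed, $\sigma_{n_k}=k^{o(1)}$, and $\sum_{k\ge1}k^{-1}e^{-a\sqrt{\log k}}<\infty$ for every $a>0$.

**Theorem 1 (Convergence of ECO-PAC).** Under Assumptions 1 and 2 and Condition 1, almost surely $J(\theta_k)$ converges and

$$\lim_{k\to\infty}\|\nabla J(\theta_k)\|=0.$$

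Compared with (1), the bias has disappeared and the whole sequence of gradients converges. The features need not even be linearly independent. The proof uses only that the copied critics are bounded and determined by the past, so it also covers nonlinear critics.

The quality of the critics affects the speed. Let $\xi_k\doteq\|\hat m^{(k)}-m_{\theta_k}\|_1+\|\hat q^{(k)}-q_{\theta_k}\|_\infty$, which is at most $2(H+L)$.

**Theorem 2 (Online rate).** Under Assumptions 1 and 2, run Algorithm 1 for $k$ rounds with constant $n$, constant $\ell$ and stepsize $1/(\sigma_n\sqrt k)$. If $\frac1k\sum_{j<k}\mathbb E\xi_j^2\le\xi^2$, then

$$\frac1k\sum_{j<k}\mathbb E\|\nabla J(\theta_j)\|^2\le C\Big(\frac{\sigma_n}{\sqrt k}+(n+1)^2\gamma^{2n}\xi^2+4^{-\ell/\tau}\Big).$$

**Replay:** Two changes lead to the optimal rate. We reuse the data, which is possible because they do not depend on the actor. We also differentiate through the critics, so that (5) yields products of errors in place of their sum.

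> **Algorithm 2: ECO-PAC with replay** (inputs $\epsilon,n,N,M,\theta_0$)
>
> Store $M$ consecutive segments of $N+n+1$ transitions, each containing $N$ overlapping windows. Starting from $\theta=\theta_0$, repeat at most $\lceil32L^2/\epsilon^2\rceil+1$ times:
>
> 1. *Critics.* On each segment, solve (3) and its action-value analogue with expectations replaced by averages over the windows. Call the solutions $\hat w_\theta,\hat u_\theta$.
> 2. *Gradients.* For segment $l$, let $g^{(l)}$ be the total gradient in $\theta$ of the average of $F_n(\theta;X\hat w_\theta,\tilde X\hat u_\theta)$ over its windows. Set $g^{(l)}=0$ if either system is singular.
> 3. *Selection.* Let $g$ be the $g^{(l)}$ that is the center of the smallest ball containing more than half of $g^{(1)},\dots,g^{(M)}$.
> 4. *Actor.* If $\|g\|\le3\epsilon/4$, stop. Otherwise move to $\theta+\frac{\epsilon}{2L}\frac{g}{\|g\|}$ and round to the lattice $\theta_0+\frac{\epsilon^2}{8L^2\sqrt K}\mathbb Z^K$.
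>
> Return the last $\theta$.

Step 3 is the confidence-boosting device of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). The rounding permits a union bound over all possible iterates.

**Theorem 3 (Sample complexity of ECO-PAC).** Let Assumptions 1–3 hold, let $\bar\zeta\ge\zeta$, and let $\epsilon,\delta\in(0,1)$. There are $n,N,M$, determined by $\epsilon,\delta,\bar\zeta,\gamma,\chi,B,\tau,K$, for which Algorithm 2 returns $\theta$ with $\|\nabla J(\theta)\|\le\epsilon$ with probability at least $1-\delta$. The number of transitions it uses is at most

$$C\,\frac{\tau}{\epsilon^2}\Big(1+\frac{\bar\zeta}\epsilon\Big)^{\kappa}\Big(K\log\frac{2K}\epsilon+\log\frac1\delta\Big)\log^{5+\kappa}\Big(2+\frac{\bar\zeta}\epsilon\Big).$$

The bound has no explicit dependence on $|\mathcal S|$, $K_1$, $K_2$ or $\max_sm_\theta(s)$.

Theorem 3 also gives an almost sure rate. For each large $j$, rerun Algorithm 2 on the first $2^j$ transitions, with $\delta=j^{-2}$ and the smallest dyadic $\epsilon$ that the bound allows. By the Borel–Cantelli lemma, the latest output after $T$ transitions almost surely satisfies, for all large $T$,

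$$\|\nabla J\|=\tilde O\big(T^{-1/2}+(\bar\zeta^{\,\kappa}/T)^{1/(2+\kappa)}\big),$$

where $K$ and $\tau$ are treated as constants.

## 5 A Matching Lower Bound

The exponent $\kappa$ can be large: it is about $4.6$ for $\gamma=0.9$ and $\chi=2$. We now show that it cannot be reduced, even when the behavior chain mixes in constant time and the emphasis is uniformly bounded.

**Theorem 4 (Lower bound).** Fix $\gamma\in(0,1)$ and $\chi>1$. There are $B$, $\tau$ and $c>0$, depending only on $\gamma$ and $\chi$, with the following property. Let $\bar\zeta\in[0,1]$, $0<\epsilon\le c$, and

$$1\le T\le\frac{c}{\epsilon^2}\Big(1+\frac{\bar\zeta}\epsilon\Big)^\kappa.$$

Then there is a finite family of problems, differing only in their transition kernels, such that:

1. Every member satisfies Assumptions 1–3 with these constants and has $\eta=0$, $K=1$, $K_1=3$, $K_2=12$, $\zeta\le\bar\zeta$ and $\sup_{\theta,s}m_\theta(s)\le B$.
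2. For every possibly randomized algorithm that knows the family and observes $T$ transitions, there is a member on which its output satisfies $\|\nabla J(\theta)\|>\epsilon$ with probability at least $1/3$.

The algorithm sees the states themselves, not only their features, and has unlimited memory and computation. Theorems 3 and 4 together establish (2) for fixed $K$ and all sufficiently large fixed $B$ and $\tau$.

The hard problems contain a hidden shift register. One action writes a bit with bias $\lambda\asymp\bar\zeta$, which perturbs the emphasis by only $O(\lambda)$. The bit is paid out as reward after $n$ consecutive shifts, so it affects $\nabla J$ at order $\gamma^n\lambda$. The behavior policy performs $n$ consecutive shifts with probability $\chi^{-n}$, so detecting the bias takes about $\chi^n/\lambda^2$ transitions. Setting $\gamma^n\lambda\asymp\epsilon$ gives (2).

## 6 Related Work

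Our setting and both critics come from Zhang et al. (2020). They suggest compatible features as a way to remove their bias and leave the analysis open. We keep the features arbitrary and change the actor. Graves et al. (2023) develop emphatic actor-critics further. Zhang and Whiteson (2022) truncate the emphatic trace, and Guan et al. (2022) restart it periodically, to trade bias against variance in value learning. Our slowly growing windows are in the same spirit.

The closest improvement of COF-PAC is the doubly robust actor-critic of Xu et al. (2021). Like them and Huang and Jiang (2020), we differentiate a doubly robust value estimate. Their residual error consists of products analogous to the three terms of $\zeta$, measured in mean-square norms where we pair $\|\cdot\|_1$ with $\|\cdot\|_\infty$. In their bounds this quantity limits the attainable accuracy. In ours it affects only the number of samples. Kallus and Uehara (2020) study efficient gradient estimation and gradient ascent on a fixed data set, with guarantees that rely on consistent nuisance estimates.

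Chen et al. (2022) and Chen and Maguluri (2022) prove sample complexities $\tilde O(\epsilon^{-3})$ and $\tilde O(\epsilon^{-2})$ for off-policy methods with linear critics. Their criterion is global optimality up to an approximation error, which differs from exact stationarity. Zhang et al. (2022) and Hamza and Chen (2026) obtain off-policy guarantees with no such error for tabular critics. Wang et al. (2024) remove the critic error on-policy by multi-step learning with compatible features, using $\tilde O(\epsilon^{-4})$ samples in our convention for $\epsilon$.

Yuan et al. (2021) introduce the family of estimators to which $F_n$ belongs and study its bias-variance trade-off empirically. Hu and Wager (2023) obtain a minimax exponent of a similar kind for evaluating one policy in a partially observed process, with mixing in the role of discounting and no critics. Hiding latent states behind many rarely repeated observations is a technique of Foster et al. (2022) and Jia et al. (2024). What is new here is the matching dependence on both $\epsilon$ and $\zeta$ for policy optimization, together with the register construction that attains it.

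## 7 Conclusion

We have shown that approximate critics need not limit the accuracy of off-policy actor-critic, and we have identified how their errors determine its minimax sample complexity. The guarantees concern stationary points, and we do not claim optimal dependence on $K$, $\tau$, $B$ or the logarithmic factors. Our optimal algorithm stores its data. Whether (2) can be reached with the memory of Algorithm 1 remains open.

## References

- Bertsekas, D. P. and Tsitsiklis, J. N. (2000). Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*.
- Chen, Z., Khodadadian, S., and Maguluri, S. T. (2022). Finite-sample analysis of off-policy natural actor-critic with linear function approximation. *IEEE Control Systems Letters*.
- Chen, Z. and Maguluri, S. T. (2022). Sample complexity of policy-based methods under off-policy sampling and linear function approximation. *AISTATS*.
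- Degris, T., White, M., and Sutton, R. S. (2012). Off-policy actor-critic. *ICML*.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Graves, E., Imani, E., Kumaraswamy, R., and White, M. (2023). Off-policy actor-critic with emphatic weightings. *JMLR*.
- Guan, Z., Xu, T., and Liang, Y. (2022). PER-ETD: A polynomially efficient emphatic temporal difference learning method. *ICLR*.
- Hamza, I. and Chen, Z. (2026). Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.
- Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *JMLR*.
- Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*.
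- Huang, J. and Jiang, N. (2020). From importance sampling to doubly robust policy gradient. *ICML*.
- Imani, E., Graves, E., and White, M. (2018). An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*.
- Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- Kallus, N. and Uehara, M. (2020). Statistically efficient off-policy policy gradients. *ICML*.
- Konda, V. R. (2002). *Actor-Critic Algorithms*. PhD thesis, MIT.
- Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Precup, D., Sutton, R. S., and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
- Sutton, R. S., Mahmood, A. R., and White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*.
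- Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. (2000). Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*.
- Tang, Z., Feng, Y., Li, L., Zhou, D., and Liu, Q. (2020). Doubly robust bias reduction in infinite horizon off-policy estimation. *ICLR*.
- Wang, Y., Wang, Y., Zhou, Y., and Zou, S. (2024). Non-asymptotic analysis for single-loop (natural) actor-critic with compatible function approximation. *ICML*.
- Xu, T., Yang, Z., Wang, Z., and Liang, Y. (2021). Doubly robust off-policy actor-critic: Convergence and optimality. *ICML*.
- Yuan, C. J., Chandak, Y., Giguere, S., Thomas, P. S., and Niekum, S. (2021). SOPE: Spectrum of off-policy estimators. *NeurIPS*.
- Zhang, S., Liu, B., Yao, H., and Whiteson, S. (2020). Provably convergent two-timescale off-policy actor-critic with function approximation. *ICML*. arXiv:1911.04384.
- Zhang, S., Tachet des Combes, R., and Laroche, R. (2022). Global optimality and finite sample analysis of softmax off-policy actor critic under state distribution mismatch. *JMLR*.
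- Zhang, S. and Whiteson, S. (2022). Truncated emphatic temporal difference methods for prediction and control. *JMLR*.

## A Proofs

### A.1 Proof of Lemma 1

By the product rule, $\gamma^{-j}\nabla^kW_j$ is a sum of $(j+1)^k$ products. In each product, the differentiated factors contribute at most $B^k$ to the norm. Given the history up to $S_l$, each remaining factor $\rho_l$ has mean $1$ and second moment at most $\chi$. Conditioning successively and applying the triangle inequality in $L^1$ and $L^2$ gives both moment bounds.

For $f:\mathcal S\times\mathcal A\to\mathbb R$, put $\bar f(s)\doteq\sum_a\pi_\theta(a|s)f(s,a)$. A change of measure gives $\mathbb E_s[W_jf(S_j,A_j)]=(\gamma^jP_\theta^j\bar f)(s)$. Hence $v_\theta(s)=\sum_j\mathbb E_s[W_jR_{j+1}]$. Since $m_\theta^\top D=i^\top D\sum_{l\ge0}(\gamma P_\theta)^l$, we also have

$$\mathbb E_\mu[m_\theta(S_0)W_nf(S_n,A_n)]=\sum_{j\ge n}\mathbb E_\mu[i(S_0)W_jf(S_j,A_j)].\tag{7}$$

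The first moment bound is summable uniformly in $\theta$, so these series can be differentiated term by term. Thus $v_\theta(s)$ and its first two derivatives have norm at most $L$, and the same holds for $J$.

Next, $|q_\theta|\le1/(1-\gamma)\le L$, and $\partial q_\theta(s,a)=\gamma\sum_{s'}p(s'|s,a)\partial v_\theta(s')$ is bounded by $L$.

Finally, apply (7) with $n=0$ and a function $f$ of the state alone with $|f|\le1$. The left side is $\sum_sd_\mu(s)m_\theta(s)f(s)$. The right side and its derivative $\partial$ are bounded by $L$. Maximizing over $f$ bounds $\|m_\theta\|_1$ and $\|\partial m_\theta\|_1$. ∎

### A.2 Proof of Lemma 2

For a function $f$ on $\mathcal S$, define

$$\mathcal N_\theta f\doteq X^\top(I-\gamma P_\theta^\top)Df=\mathbb E_\mu[f(S_0)(x_0-\gamma\rho_0x_1)].$$

Then $\|\mathcal N_\theta f\|\le2\|f\|_1$ and $\|(\partial\mathcal N_\theta)f\|\le B\|f\|_1$. Also $A(\theta)=\mathcal N_\theta X$ and $h=\mathcal N_\theta m_\theta$. Writing $[\cdot]_2$ for the lower block, define the linear map

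$$U_\theta f\doteq X\big[G(\theta)^{-1}(\mathcal N_\theta f,0)\big]_2-f,$$

so that $Xw_\theta-m_\theta=U_\theta m_\theta$.

Since $\partial G^{-1}=-G^{-1}(\partial G)G^{-1}$, both $U_\theta$ and $\partial U_\theta$ have operator norm at most $C$ in $\|\cdot\|_1$. The identity $G(\theta)(0,w)=(A(\theta)w,\eta w)$ gives

$$U_\theta Xw=-\eta X[G(\theta)^{-1}(0,w)]_2.$$

Moreover, $\|w\|\le B\|\Lambda w\|\le B\|Xw\|_1$. So $U_\theta$ and $\partial U_\theta$ both have norm at most $C\eta$ on the feature space.

Split $f$ into a best approximation $Xw$, which satisfies $\|Xw\|_1\le2\|f\|_1$, and a remainder. This yields

$$\|U_\theta f\|_1+\|(\partial U_\theta)f\|_1\le C\big(\inf_w\|f-Xw\|_1+\eta\|f\|_1\big).$$

Apply this to $f=m_\theta$ and $f=\partial m_\theta$. Lemma 1 and $\partial(U_\theta m_\theta)=(\partial U_\theta)m_\theta+U_\theta\partial m_\theta$ give the claim for the emphasis.

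For the action values, use $\|\cdot\|_\infty$ and

$$\tilde{\mathcal N}_\theta f\doteq\mathbb E_\mu\big[\tilde x_0\big(f(S_0,A_0)-\gamma\rho_1f(S_1,A_1)\big)\big].$$

This map obeys the same two norm bounds. We have $\tilde A(\theta)=\tilde{\mathcal N}_\theta\tilde X$, and $\tilde h=\tilde{\mathcal N}_\theta q_\theta$ by the Bellman equation. Also $\|u\|\le B\|\tilde Xu\|_\infty$. The argument above therefore applies unchanged. ∎

### A.3 Proof of Proposition 1

Suppose first that $\hat q=q_\theta$. Given $S_0$, the Bellman equation shows that the first bracket in $F_n$ has mean $v_\theta(S_0)$ and the second has mean zero. For general $\hat q$, write $\Delta_j\doteq\Delta_q(S_j,A_j)$. Since $F_n$ is affine in $\hat q$,

$$\mathbb E_\mu F_n-J=\mathbb E_\mu[i(S_0)W_n\Delta_n]+\mathbb E_\mu[\hat m(S_0)(W_{n+1}\Delta_{n+1}-W_n\Delta_n)].$$

Subtracting (7) at $n+1$ from (7) at $n$, with $f=\Delta_q$, gives

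$$\mathbb E_\mu[i(S_0)W_n\Delta_n]=-\mathbb E_\mu[m_\theta(S_0)(W_{n+1}\Delta_{n+1}-W_n\Delta_n)].$$

This proves (4).

For (5), differentiate the three factors of each product in (4). Bound $\Delta_q$ and $\partial\Delta_q$ by their maximum norms, condition on $S_0$, and use the first moment bound of Lemma 1. ∎

### A.4 Proofs of Theorems 1 and 2

Let $\mathbb E_k$ denote expectation given the history at the start of round $k$, before its first action. This history determines $\theta_k$ and the copied critics.

With the copies fixed, $F_n$ is a linear combination of $W_0,\dots,W_{n+1}$ whose coefficients are bounded by $C$ and do not depend on $\theta$. By (6), $\mathbb E_s\|\nabla F_n\|\le C$ and $\mathbb E_s\|\nabla F_n\|^2\le C\sigma_n^2$ for every $s$. Hence

$$\|\mathbb E_kg_k\|\le C,\qquad\mathbb E_k\|g_k\|^2\le C\sigma_{n_k}^2.\tag{8}$$

The conditional law of the window's first state is within $2^{-\lfloor\ell_k/\tau\rfloor}$ of $d_\mu$. In (5) we have $\partial\Delta_m=-\partial m_\theta$ and $\partial\Delta_q=-\partial q_\theta$, both of norm at most $L$. Since $\xi_k\le C$, it follows that

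$$\|\mathbb E_kg_k-\nabla J(\theta_k)\|\le C\big((n_k+1)\gamma^{n_k}\xi_k+2^{-\ell_k/\tau}\big).$$

Now use $\|\nabla^2J\|\le L$ and the inequality $y^\top z\ge\frac12\|y\|^2-\frac12\|y-z\|^2$ to obtain

$$\mathbb E_kJ(\theta_{k+1})\ge J(\theta_k)+\frac{\beta_k}2\|\nabla J(\theta_k)\|^2-C\beta_k\big((n_k+1)^2\gamma^{2n_k}\xi_k^2+4^{-\ell_k/\tau}\big)-C\beta_k^2\sigma_{n_k}^2.\tag{9}$$

Taking expectations, summing over rounds and using $|J|\le L$ proves Theorem 2.

For Theorem 1, Condition 1 bounds the two subtracted terms in (9) by a summable deterministic sequence $c_k$. So $J(\theta_k)-\sum_{j\ge k}c_j$ is a bounded submartingale, and $J(\theta_k)$ converges almost surely. Summing (9) in expectation also gives

$$\sum_k\beta_k\|\nabla J(\theta_k)\|^2<\infty\quad\text{almost surely}.\tag{10}$$

As $\sum_k\beta_k=\infty$, this implies $\liminf_k\|\nabla J(\theta_k)\|=0$. By (8) and Condition 1, the martingale $\sum_k\beta_k(g_k-\mathbb E_kg_k)$ is bounded in $L^2$, so it converges almost surely.

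We finish with a standard crossing argument (cf. Bertsekas and Tsitsiklis, 2000). Fix a sample path on which these conclusions hold. Suppose that $\|\nabla J(\theta_k)\|>2a$ for some $a>0$ and infinitely many $k$. For each such $k$, let $k'>k$ be the first index with $\|\nabla J(\theta_{k'})\|<a$. By (10), as $k\to\infty$ along these indices,

$$\sum_{j=k}^{k'-1}\beta_j\le a^{-2}\sum_{j\ge k}\beta_j\|\nabla J(\theta_j)\|^2\to0.$$

Together with (8) and the convergence of the martingale, this gives $\|\theta_{k'}-\theta_k\|\to0$. But $a<\|\nabla J(\theta_{k'})-\nabla J(\theta_k)\|\le L\|\theta_{k'}-\theta_k\|$, a contradiction. ∎

### A.5 Proof of Theorem 3

We need the following variance bound, which is proved in A.5.1.

**Lemma 3.** Let $f$ map windows to a Euclidean space, with $\max_s\mathbb E_s\|f\|^2\le\sigma^2$. Let $f_t$ be its value on the window starting at time $t$. Under Assumption 1, for every $s$,

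$$\mathbb E_s\Big\|\frac1N\sum_{t<N}f_t-\mathbb E_\mu f\Big\|^2\le\frac{8\sigma^2(n+2+2\tau)}N.$$

**(i) Bias.** Let $J_n(\theta)\doteq\mathbb E_\mu F_n(\theta;Xw_\theta,\tilde Xu_\theta)$. Lemma 2 and (5) give

$$\|\nabla J_n(\theta)-\nabla J(\theta)\|\le C_1(n+1)\gamma^n\bar\zeta\quad\text{for all }\theta.$$

Choose the least $n\ge0$ for which the right side is at most $\epsilon/24$. Then $n+1\le C\log(2+\bar\zeta/\epsilon)$. If $n\ge1$, minimality gives $\gamma^{-n}\le Cn\bar\zeta/\epsilon$. So in all cases

$$\sigma_n^2\le C(n+1)^{4+\kappa}(1+\bar\zeta/\epsilon)^\kappa.\tag{11}$$

**(ii) One segment.** Fix $\theta$ and condition on all earlier segments. We can write $F_n(\theta;Xw,\tilde Xu)=(1,w^\top)\,\Phi\,(1,u^\top)^\top$, where

$$\Phi\doteq\begin{bmatrix}i(S_0)\sum_{j<n}W_jR_{j+1}&i(S_0)W_n\tilde x_n^\top\\ W_nR_{n+1}x_0&x_0(W_{n+1}\tilde x_{n+1}-W_n\tilde x_n)^\top\end{bmatrix}.$$

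When applying Lemma 3 to an array, we use the Euclidean norm of all its entries. By (6), $\Phi$ and $\nabla\Phi$ have first moments at most $C$ and second moments at most $C\sigma_n^2$, from every starting state. The random arrays whose means are $\Lambda,A,\nabla A,h$, and their analogues with tildes, have norm at most $C$.

Put $\omega\doteq\sqrt{(n+\tau)/N}$. By Lemma 3 and Markov's inequality, both of the following hold on an event of conditional probability at least $15/16$:

- The averages of $\Phi$ and $\nabla\Phi$ are within $C\sigma_n\omega$ of their stationary means.
- The other eight averages are within $C\omega$ of their stationary means.

Work on this event, and suppose that $\sigma_n\omega\le c$. By Assumption 3, the empirical matrix $\hat G$ is invertible, with

$$\|\hat G^{-1}\|\le2B,\qquad\|\hat G^{-1}-G^{-1}\|\le2B^2\|\hat G-G\|\le C\omega.$$

The solution of (3) satisfies $d=G^{-1}(h,0)$ and $\partial d=-G^{-1}(\partial G)d$, and the empirical solution satisfies the corresponding formulas. Hence $w_\theta$ and $\partial w_\theta$ have norm at most $C$, and $\hat w_\theta$ and $\partial\hat w_\theta$ are within $C\omega$ of them, simultaneously for all directions. The same holds for $u_\theta$.

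By the product rule, $\partial J_n$ is a sum of three trilinear terms in $(1,w_\theta)$, $\mathbb E_\mu\Phi$, $(1,u_\theta)$ and their derivatives. The corresponding directional component of $g^{(l)}$ is the same sum with empirical factors. Each population factor has norm at most $C$, and each empirical factor differs from it by at most $C\sigma_n\omega$. Therefore $\|g^{(l)}-\nabla J_n\|\le C\sigma_n\omega$.

Choose $N\doteq\lceil C(n+\tau)\sigma_n^2/\epsilon^2\rceil$ with $C$ large enough that $\sigma_n\omega\le c$ and this error is at most $\epsilon/24$. Combined with (i), we get $\|g^{(l)}-\nabla J(\theta)\|\le\epsilon/12$ with conditional probability at least $15/16$. Call such a segment *good*.

**(iii) Selection.** By successive conditioning and a union bound over subsets, the probability that at least half of the segments are not good is at most $2^M16^{-M/2}=2^{-M}$.

Suppose more than half are good. The ball of radius $\epsilon/6$ around any good estimate then contains more than half of the estimates. So the selected ball has radius at most $\epsilon/6$, and it must contain a good estimate. Thus

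$$\|g-\nabla J(\theta)\|\le\epsilon/4.\tag{12}$$

Each move of the actor has length at most $1$. All possible iterates therefore lie in a deterministic set of at most $(C\sqrt K/\epsilon^4)^K$ lattice points. With $M\doteq\lceil C(K\log(2K/\epsilon)+\log(1/\delta))\rceil$, inequality (12) holds at all of them with probability at least $1-\delta$.

**(iv) Ascent.** Work on this last event. If the algorithm stops in step 4, then $\|\nabla J\|\le\epsilon$. Otherwise $\nabla J^\top g/\|g\|\ge\epsilon/2$, so the unrounded move increases $J$ by at least

$$\frac\epsilon{2L}\cdot\frac\epsilon2-\frac L2\Big(\frac\epsilon{2L}\Big)^2=\frac{\epsilon^2}{8L}.$$

Rounding changes $\theta$ by at most $\epsilon^2/(16L^2)$, and hence $J$ by at most $\epsilon^2/(16L)$. Every move thus gains at least $\epsilon^2/(16L)$. Since $|J|\le L$, there are at most $32L^2/\epsilon^2$ moves, and the algorithm does stop in step 4.

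The algorithm uses $M(N+n+1)$ transitions. Substituting (11) and $n+\tau\le\tau(n+1)$ gives the stated bound. ∎

#### A.5.1 Proof of Lemma 3

Put $y_t\doteq f_t-\mathbb E_\mu f$. Then $\mathbb E_s\|y_t\|^2\le4\sigma^2$, so $|\mathbb E_s[y_t^\top y_{t+l}]|\le4\sigma^2$ for every $l\ge0$.

For $l\ge n+2$, the history up to $S_{t+n+2}$ determines $y_t$. Given that history, the mean of $y_{t+l}$ has norm at most $2\sigma\,2^{-\lfloor(l-n-2)/\tau\rfloor}$. Hence

$$\sum_{l\ge0}|\mathbb E_s[y_t^\top y_{t+l}]|\le4\sigma^2(n+2+2\tau).$$

Expanding the squared norm of $\sum_{t<N}y_t$ gives the claim. ∎

### A.6 Proof of Theorem 4

All constants in this proof depend only on $\gamma$ and $\chi$. The parameters $n\ge0$ and $\lambda\in(0,\frac12]$ are chosen in step (v).

**(i) Construction.** Let $Q\doteq12T^2$, and let $\mathcal L$ be a set of $2^nQ$ *labels*. The states are $\star$ and the pairs $(l,y)\in\mathcal L\times\{\pm1\}$. The actions are $a=(a_1,a_2)\in\{\pm1\}^2$. The trajectory starts at $\star$, and $i\equiv1$. Entering $(l,y)$ pays $y$, and entering $\star$ pays $0$.

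A member of the family is indexed by $\nu\in\{1,2\}$ and a map $\varphi:\mathcal L\to\{\pm1\}^n$ that takes each value exactly $Q$ times. The state $(l,y)$ carries the *register* $(z_0,\dots,z_n)\doteq(\varphi(l),y)$. Moving to a register means moving to a uniformly chosen state that carries it. The transitions are as follows.

- At $\star$, action $a$ moves to a register with independent bits. The bit $z_0$ has mean $\lambda a_\nu$, and the others have mean zero.
- Elsewhere, action $(1,1)$, called *shift*, moves to $(z',z_0,\dots,z_{n-1})$, where $z'$ is a fresh uniform bit. The other three actions move to $\star$.

The behavior policy is uniform at $\star$. Elsewhere it shifts with probability $1/\chi$ and divides the remaining probability equally. Away from $\star$, the target policy always shifts. At $\star$,

$$\pi_\theta(a|\star)\doteq\tfrac14\big(1+b(a_1\cos\theta+a_2\sin\theta)\big),\qquad b\doteq\min\{\tfrac12,\sqrt{\chi-1}\}.$$

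Under this policy, $a_\nu$ has mean $bf_\nu(\theta)$, where $f_1\doteq\cos$ and $f_2\doteq\sin$.

Put $o(\star)\doteq\star$ and $o(l,y)\doteq y$. The features $x(s)$ and $\tilde x(s,a)$ are the one-hot encodings of $o(s)$ and $(o(s),a)$, and $\eta=0$. Only the transition kernel depends on $(\nu,\varphi)$.

**(ii) Assumptions.** Every state communicates with $\star$, and returns to $\star$ can take two or three steps. From every state, $S_2=\star$ with probability at least $\chi^{-1}(1-\chi^{-1})$. Assumption 1 therefore holds with a constant $\tau$.

Under $\mu$, the register written at $\star$ is uniform, and a shift preserves the uniform law. So $d_\mu$ is uniform away from $\star$, and $p_\star\doteq d_\mu(\star)=(\chi-1)/(2\chi-1)$.

The second moment of $\rho_\theta$ is $1+b^2\le\chi$ at $\star$ and equals $\chi$ elsewhere. The ratio and its first two derivatives are bounded by $\max\{2,\chi\}$. This verifies Assumption 2.

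The matrices $\Lambda$ and $\tilde\Lambda$ are diagonal, with diagonal entries bounded below by a constant. Because the features are one-hot,

$$A(\theta)=(I-\gamma\bar P^\top)\Lambda,\qquad\tilde A(\theta)=\tilde\Lambda(I-\gamma\bar P')$$

for stochastic matrices $\bar P,\bar P'$ of sizes $3$ and $12$. Both therefore have uniformly bounded inverses. When $\eta=0$,

$$G^{-1}=\begin{bmatrix}0&-A^{-\top}\\A^{-1}&A^{-1}\Lambda A^{-\top}\end{bmatrix},$$

and likewise for $\tilde G$. Assumption 3 thus holds with a constant $B$.

**(iii) Objective and misspecification.** The target policy never returns to $\star$. Started from the uniform law away from $\star$, it keeps that law and earns zero expected reward. Started at $\star$, its register at time $j+1\le n+1$ has independent bits, of which only $z_j$ is biased, with mean $b\lambda f_\nu(\theta)$. After time $n+1$ the register is uniform. Hence, for every $\varphi$,

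$$J(\theta)=p_\star b\lambda\gamma^nf_\nu(\theta).\tag{13}$$

The same description, with $Dm_\theta=\sum_j\gamma^j(P_\theta^\top)^jd_\mu$, gives $m_\theta(\star)=1$. At a state $s$ with register $z$, it gives

$$m_\theta(s)=1+\frac1{1-p_\star}\Big(\frac\gamma{1-\gamma}+p_\star b\lambda f_\nu(\theta)\sum_{j=0}^n\gamma^{j+1}z_j\Big).$$

So $m_\theta\le B$ after enlarging $B$. Deleting the term containing $\lambda$ leaves a function in the feature space that does not depend on $\theta$. Therefore $e_m,e_m'\le C\lambda$. Since $e_q,e_q'\le L$, we obtain $\zeta\le C_2\lambda$ for a constant $C_2\ge2$. When $n=0$, $m_\theta$ is a function of $o(s)$, so $\zeta=0$.

**(iv) Indistinguishability.** Let $\mathbb V_\nu$ be the law of the *visible record* $(o(S_t),A_t)_{t\le T}$, which does not depend on $\varphi$. The action sequence determines the visits to $\star$. Its law is the same for both values of $\nu$, because $\mu$ depends only on whether the state is $\star$.

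Given the actions, the displayed bits $y$ are independent, since each register bit is displayed at most once. The bit displayed at time $t$ is uniform unless $S_{t-n-1}=\star$ and $A_{t-n},\dots,A_{t-1}$ are all shifts. This event has probability at most $\chi^{-n}$. On it, the bit has mean $\lambda$ or $-\lambda$ under each $\nu$.

The Kullback–Leibler divergence between signs with means $\lambda$ and $-\lambda$ is $\lambda\log\frac{1+\lambda}{1-\lambda}\le4\lambda^2$. The chain rule therefore gives

$$\mathrm{KL}(\mathbb V_1\|\mathbb V_2)\le4T\lambda^2\chi^{-n}.$$

Now draw $\varphi$ uniformly, and let $\mathbb P_\nu$ be the resulting law of the full trajectory. Given the registers and actions, some label repeats with probability at most $T^2/(2Q)=1/24$. Conditional also on no repeat, the label sequence is uniform among sequences of distinct labels, because its law is invariant under permutations of $\mathcal L$.

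Thus $\mathbb P_\nu$ is within $1/24$ in total variation of the law obtained by attaching uniformly random distinct labels to a draw from $\mathbb V_\nu$. This operation does not depend on $\nu$. If

$$T\le\frac{\chi^n}{32\lambda^2},\tag{14}$$

then Pinsker's inequality gives $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le\frac14+\frac2{24}=\frac13$.

Suppose also that

$$\lambda\gamma^n\ge C_3\epsilon,\qquad C_3\doteq\frac2{p_\star b}.\tag{15}$$

Since $\max\{|\sin\theta|,|\cos\theta|\}\ge1/\sqrt2$, equation (13) shows that no $\theta$ has $|J'(\theta)|\le\epsilon$ for both values of $\nu$. The failure probabilities of any algorithm under $\mathbb P_1$ and $\mathbb P_2$ therefore sum to at least $1-\mathrm{TV}(\mathbb P_1,\mathbb P_2)\ge2/3$. One of them is at least $1/3$. It is an average over $\varphi$, so the same bound holds for some member $(\nu,\varphi)$.

**(v) Choice of parameters.** It remains to satisfy (14), (15) and $\zeta\le\bar\zeta$.

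Suppose first that $\kappa=0$ or $\bar\zeta<C_2C_3\epsilon$. Then $(1+\bar\zeta/\epsilon)^\kappa\le C$. Take $n=0$ and $\lambda=C_3\epsilon$, which is at most $\frac12$ when $c$ is small. Then $\zeta=0$ and (15) holds. Condition (14) reads $T\le1/(32C_3^2\epsilon^2)$, which holds when $c$ is small.

Otherwise $\kappa>0$ and $\bar\zeta\ge C_2C_3\epsilon$. Take $\lambda=\bar\zeta/C_2\le\frac12$, so that $\zeta\le\bar\zeta$. Let $n\ge0$ be the largest integer satisfying (15), so that $\gamma^{-n}>\gamma\lambda/(C_3\epsilon)$. Since $\chi=\gamma^{-(2+\kappa)}$ and $\bar\zeta\ge\epsilon$,

$$\frac{\chi^n}{32\lambda^2}\ge\frac1{32\lambda^2}\Big(\frac{\gamma\lambda}{C_3\epsilon}\Big)^{2+\kappa}\ge\frac c{\epsilon^2}\Big(1+\frac{\bar\zeta}\epsilon\Big)^\kappa$$

for small enough $c$. This gives (14) and completes the proof. ∎
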